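# Sharp prefactors and minimal non-reversible drifts for the optimal convergence of a linear diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelièvre, Nier and Pavliotis constructed linear non-reversible drifts for which a diffusion converges to a Gaussian law, with precision matrix $S$ in dimension $N$, at the best possible rate $\operatorname{Tr}(S)/N$. We determine what this rate costs. Any $L^2$ prefactor $c>1$ is achieved by an explicit perturbation whose size does not depend on $N$ and whose frequencies are at most $\pi(\lambda_{\max}(S)-\lambda_{\min}(S))/\ln c$. The constant $\pi$ is optimal for every $c$. For every $S$ and $1<c\le e$, we also find the minimal size of the perturbation in all unitarily invariant norms, up to an absolute constant. Finally, in the Euclidean prefactor we replace the condition number of $S$ by an averaged one, which can be smaller by a factor of order $N$.

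## 1 Introduction

### 1.1 Motivation

A probability density $\psi_\infty\propto e^{-V}$ on $\mathbb R^N$ is invariant for the dynamics
$$dX_t=-(I+J)\nabla V(X_t)\,dt+\sqrt2\,dW_t$$
whenever $J$ is a constant antisymmetric matrix. A good choice of $J$ improves the exponential rate of convergence to equilibrium, but it has two costs. A prefactor larger than one appears in front of the exponential, and the dynamics oscillates, which restricts the time step of a simulation. Our aim is to make these costs as small as possible when $V$ is quadratic and the rate is optimal.

### 1.2 Non-reversible diffusion with linear drift

Let $V(x)=\frac12x^TSx$, where $S$ is symmetric positive definite and not a multiple of $I$. Denote its extreme eigenvalues by $\lambda_{\min},\lambda_{\max}$, and set
$$\bar\lambda=\frac{\operatorname{Tr}S}{N},\qquad \delta=\lambda_{\max}-\lambda_{\min},\qquad \kappa=\frac{\lambda_{\max}}{\lambda_{\min}},\qquad A=S-\bar\lambda I .$$
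The drift matrix is $B_J=(I+J)S$ and the generator is $\mathcal L_J=-(B_Jx)\cdot\nabla+\Delta$. We write $\Pi_0u=\int u\,\psi_\infty\,dx$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Lelièvre, Nier and Pavliotis [12, Theorems 1 and 2] proved that the largest possible spectral gap is $\bar\lambda$, and built $J$ such that
$$\|e^{-tB_J}\|\le C_N^{(1)}\kappa^{1/2}e^{-\bar\lambda t},\qquad \|e^{t\mathcal L_J}-\Pi_0\|_{\mathcal L(L^2(\psi_\infty))}\le C_N^{(2)}\kappa^{7/2}e^{-\bar\lambda t}.\tag{1}$$
They measure the perturbation by $\tilde J=S^{1/2}JS^{1/2}$, as we shall. They obtain $C_N^{(1)}\le\sqrt2$ and $C_N^{(2)}=O(N^3)$ with $\|\tilde J\|_F\le4N\|S\|_F$.

**Definition 1.** Let $c>1$. A real antisymmetric matrix $J$ is *$c$-optimal* if
$$\|e^{t\mathcal L_J}-\Pi_0\|_{\mathcal L(L^2(\psi_\infty))}\le c\,e^{-\bar\lambda t}\qquad\text{for all }t\ge0 .$$
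Its *frequencies* $\omega_1(J)\ge\dots\ge\omega_N(J)$ are the moduli of the imaginary parts of the eigenvalues of $B_J$.

The frequencies do not depend on the coordinates, and they govern stiffness. For a $c$-optimal $J$, the Euler scheme with step $h$ is stable exactly when $h<2\bar\lambda/(\bar\lambda^2+\omega_1^2)$.

### 1.3 Bibliography

The rate $\bar\lambda$ goes back to Hwang, Hwang-Ma and Sheu [10]. Guillin and Monmarché [9] optimized the diffusion matrix as well. Arnold, Schmeiser and Signorello [2] proved that the $L^2$ norm of the semigroup equals that of a matrix exponential.

The closest earlier work is that of Arnold and Signorello [3]. In the setting of [9] they reach any prefactor $c>1$, and they raise the question of how the drift must grow with the dimension. Their argument applies to our setting. It gives $c$-optimal matrices, with a bound on $\|\tilde J\|_F$ of order $N\|A\|_F$ for fixed $c$, and with Euclidean prefactor $c\kappa^{1/2}$.

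Zhu, Marzouk, Spiliopoulos and Zhang [19, Theorem 4] showed that $\min\|\tilde J\|_F=\|A\|_F$ if only the spectral gap is prescribed. Their minimizers have Jordan blocks, so they are not $c$-optimal for any $c$. The optimization of the prefactor is described as open in [14], and [13, Section 2.1] notes that the imaginary part of the spectrum in the construction of [12] is not well understood.

Our proofs write $A$ as the commutator of a symmetric and an antisymmetric matrix. Norm bounds for commutators without these symmetry constraints are found in [1, 11, 16, 18]. The techniques that we borrow are credited where they are used.

### 1.4 Outline of the paper

The results are stated in Section 1.5, and Section 2 reduces them to questions on matrices. Section 3 contains the basic construction and Section 4 the lower bounds. Section 5 builds a perturbation which is minimal in all norms at once. The Euclidean prefactor is treated in Section 6, and Section 7 gives examples.

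### 1.5 Main results

Throughout, $L=\ln c$. The first result gives the trade-off between prefactor and frequency.

**Theorem 1.** *Let $c>1$.*

*(i) There is an explicit $c$-optimal $J$ such that*
$$\omega_1(J)\le\frac{\pi\delta}{L},\qquad \|\tilde J\|\le\Big(\frac\pi L+\frac L6\Big)\delta,\qquad \|e^{-tB_J}\|\le c\,\kappa^{1/2}e^{-\bar\lambda t}\quad(t\ge0).$$

*(ii) Let $\eta=\big((\bar\lambda-\lambda_{\min})/\delta\big)^{1/4}$. Every $c$-optimal $J$ satisfies*
$$\|\tilde J\|\ge\omega_1(J)\ge\max\Big\{\frac{\|A\|}{\sinh L},\ \pi\delta\,\frac{1-c^2\eta}{L-\ln(1-\eta)}\Big\}.$$

Since $\eta^4\le\bar\lambda/\lambda_{\max}$, the frequency in (i) is asymptotically minimal along every sequence of matrices with $\bar\lambda/\lambda_{\max}\to0$. The same holds for $S=\operatorname{diag}(\kappa,1,\dots,1)$, where $\eta^4=1/N$. In particular, for every $c>1$,
$$\sup_{N,\,S}\ \inf_{J\ c\text{-optimal}}\ \frac{\omega_1(J)}{\lambda_{\max}-\lambda_{\min}}=\frac{\pi}{\ln c}.$$
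Theorem 1 follows from Propositions 1 to 4.

The second result treats each $S$ and each norm individually. Let $\alpha_1^\pm\ge\dots\ge\alpha_N^\pm$ be the eigenvalues of $\pm A$. For $0\le n<N$, let $\tau_{n+1}$ be the smallest $s\ge0$ such that, for both signs,
$$\alpha^\pm_{n+1}\le s\qquad\text{and}\qquad\sum_{i=1}^N(\alpha_i^\pm-s)_+\le\sum_{i=1}^n(\alpha_i^\mp)_+ .\tag{2}$$
Then $\|A\|=\tau_1\ge\dots\ge\tau_N$. We put $\tau=\operatorname{diag}(\tau_1,\dots,\tau_N)$, and $|||\cdot|||$ denotes an arbitrary unitarily invariant norm.

**Theorem 2.** *Every $c$-optimal $J$ satisfies*
$$\omega_n(J)\ge\frac{\tau_n}{\sinh L}\quad(1\le n\le N),\qquad |||\tilde J|||\ge\frac{|||\tau|||}{\sinh L}.$$
*Conversely, if $1<c\le e$, there is a single $c$-optimal $J$ such that $|||\tilde J|||\le C\,|||\tau|||/L$ for all unitarily invariant norms. The constant $C$ is absolute.*

This follows from Propositions 1, 3 and 6.

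The last result improves the factor $\kappa^{1/2}$ in (1). Set
$$\Gamma(J)=\sup_{t\ge0}e^{\bar\lambda t}\|e^{-tB_J}\|,\qquad \kappa_-=\|S^{-1}\|\frac{\operatorname{Tr}S}{N},\qquad\kappa_+=\|S\|\frac{\operatorname{Tr}S^{-1}}{N}.$$
Both $\kappa_-$ and $\kappa_+$ lie between $\kappa/N$ and $\kappa$.

**Theorem 3.** *For every $c>1$ there is a $c$-optimal $J$ with*
$$\Gamma(J)^2\le C(\kappa_-+\kappa_+),$$
*where $C$ is absolute. Every antisymmetric $J$ satisfies $\Gamma(J)^2\ge\kappa_-$. If $S=\operatorname{diag}(\kappa,1,\dots,1)$, every antisymmetric $J$ also satisfies $\Gamma(J)^2\ge\kappa_+$.*

Thus neither term can be omitted, and the best Euclidean prefactor has order $(\bar\lambda/\lambda_{\min})^{1/2}$ whenever $\kappa_+=O(\kappa_-)$. Theorem 3 is proved in Section 6.

**Remark 1.** The absolute constants in Theorems 2 and 3 are large and have not been optimized. The three theorems use different matrices $J$, and we give no bound on the size of the one in Theorem 3. For a general $S$ with $\kappa_+\gg\kappa_-$, the order of $\inf_J\Gamma(J)$ is not determined here.

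## 2 Rescaling and reduction to matrices

Put $M=A+\tilde J$, so that $S^{1/2}B_JS^{-1/2}=S+\tilde J=\bar\lambda I+M$. Then
$$e^{\bar\lambda t}e^{-tB_J}=S^{-1/2}e^{-tM}S^{1/2}.\tag{3}$$
By [2, Theorem 2.3], the Fokker–Planck semigroup has norm $\|e^{-t(S+\tilde J)}\|$ on the orthogonal complement of $\psi_\infty$ in $L^2(\psi_\infty^{-1})$. By duality,
$$\|e^{t\mathcal L_J}-\Pi_0\|_{\mathcal L(L^2(\psi_\infty))}=e^{-\bar\lambda t}\|e^{-tM}\|\qquad(t\ge0).\tag{4}$$
All our $L^2$ estimates therefore hold for the law of $X_t$ as well.

**Lemma 1.** *The matrix $J$ is $c$-optimal if and only if $\|e^{tM}\|\le c$ for all $t\in\mathbb R$. In that case $M$ is diagonalizable with purely imaginary spectrum, $\Gamma(J)\le c\kappa^{1/2}$, and*
$$\|(z-M)^{-1}\|\le \frac{c^2}{\operatorname{dist}(z,\sigma(M))}.\tag{5}$$

*Proof.* By (4), $c$-optimality means that $\|e^{-tM}\|\le c$ for $t\ge0$. The eigenvalues of $M$ then have nonnegative real parts. They are imaginary because $\operatorname{Tr}M=0$, and boundedness excludes Jordan blocks. Hence $e^{-t_nM}\to I$ along some sequence $t_n\to+\infty$, which extends the bound to all real $t$.

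The bound on $\Gamma$ follows from (3). Finally, the time average $Q$ of $e^{tM^T}e^{tM}$ satisfies $c^{-2}I\le Q\le c^2I$, and $Q^{1/2}MQ^{-1/2}$ is antisymmetric. This gives (5). ∎

## 3 The linear algebra problem

For a symmetric matrix $H$, let $\operatorname{osc}H$ be the difference between its extreme eigenvalues. Subtracting a multiple of $I$ from $H$ shows that
$$|||[H,X]|||\le\operatorname{osc}(H)\,|||X|||.\tag{6}$$

### 3.1 From commutators to optimal drifts

Let $\mathcal DX=[H,X]$. In an orthonormal eigenbasis of $H$, with eigenvalues $h_j$, the map $f(\mathcal D)$ multiplies the entry $X_{jk}$ by $f(h_j-h_k)$.

**Proposition 1.** *Suppose that $A=[H,K]$, with $H$ real symmetric, $K$ real antisymmetric and $\operatorname{osc}H\le L$. Define $J$ by $\tilde J=(\mathcal D\coth\mathcal D)K$. Then $J$ is $c$-optimal, and*
$$\omega_1(J)\le\|K\|,\qquad\|\tilde J\|\le\|K\|+\frac{L\delta}6,\qquad|||\tilde J|||\le\Big(1+\frac{L^2}3\Big)|||K|||.$$

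*Proof.* Put $\Omega=(\mathcal D/\sinh\mathcal D)K$. The functions $x\coth x$ and $x/\sinh x$ are even, so $\tilde J$ and $\Omega$ are real antisymmetric. Moreover
$$e^H\Omega e^{-H}=(\sinh\mathcal D)\Omega+(\cosh\mathcal D)\Omega=A+\tilde J=M .\tag{7}$$
Hence $\|e^{tM}\|\le\|e^H\|\,\|e^{-H}\|\le c$ and $\omega_1(J)=\|\Omega\|$.

For the norm bounds we use positive definite functions, as in [5]. The function
$$\varphi_n(x)=\Big(1+\frac{x^2}{\pi^2n^2}\Big)^{-1}=\frac{\pi n}2\int_{\mathbb R}e^{-\pi n|s|}e^{isx}\,ds$$
is the Fourier transform of a probability density, and $e^{is\mathcal D}$ is a unitary conjugation. So $\varphi_n(\mathcal D)$ contracts every unitarily invariant norm. The expansions
$$\frac x{\sinh x}=\prod_{n\ge1}\varphi_n(x),\qquad x\coth x=1+\sum_{n\ge1}\frac{2x^2}{\pi^2n^2}\varphi_n(x)$$
then give $\|\Omega\|\le\|K\|$ and $|||\tilde J-K|||\le\frac13|||[H,A]|||$. By (6), $|||[H,A]|||\le L^2|||K|||$. Applying (6) after centering the spectrum of $A$ gives $\|[H,A]\|\le L\delta/2$. ∎

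The matrix $e^{2H}$ plays the role of the matrix $Q$ in [12]. There and in [3], its eigenvalues are equally spaced and are chosen independently of its eigenvectors. We choose the two together.

### 3.2 A cyclic construction

The first step below, which uses partial sums of eigenvalues and a shift, is classical; see [7, Section 2], where it is attributed to Dyer.

**Proposition 2.** *Every real symmetric matrix $A$ of trace zero can be written $A=[H,K]$, with $H$ real symmetric, $K$ real antisymmetric, $\operatorname{osc}H\le\operatorname{osc}A$ and $\|K\|\le\pi$.*

*Proof.* We order the eigenvalues $a_1,\dots,a_N$ so as to control $s_k=a_1+\dots+a_k$, starting from $s_0=0$. If $s_k\ge0$, the next eigenvalue is chosen nonpositive, and otherwise it is chosen positive. This is possible since the remaining eigenvalues add up to $-s_k$. By induction, every $s_k$ lies in $[\min_i a_i,\max_i a_i]$.

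Let $e_1,\dots,e_N$ be corresponding orthonormal eigenvectors. Define
$$We_k=s_ke_k,\qquad Ue_k=e_{k+1}\quad(k<N),\qquad Ue_N=(-1)^{N-1}e_1 .$$
Since $s_N=s_0$, we have $A=W-UWU^T$. The eigenvalues of the orthogonal matrix $U$ are $e^{i\pi(N+1-2k)/N}$, $1\le k\le N$. Its principal logarithm $K$ is therefore real antisymmetric, with $\|K\|<\pi$. Set
$$H=\int_0^1e^{sK}We^{-sK}\,ds .\tag{8}$$
Then $[K,H]=UWU^T-W=-A$, and $\operatorname{osc}H\le\operatorname{osc}W\le\operatorname{osc}A$. ∎

Since $\operatorname{osc}A=\delta$, Proposition 1 applies to the pair $(LH/\delta,\ \delta K/L)$. Together with Lemma 1, this proves Theorem 1(i).

> **Algorithm.**
> 1. Diagonalize $A$, order its eigenvalues as above, and form $W$ and $U$.
> 2. Compute $K=\log U$, and $H$ from (8).
> 3. Replace $(H,K)$ by $(LH/\delta,\delta K/L)$.
> 4. Return $J=S^{-1/2}\big((\mathcal D\coth\mathcal D)K\big)S^{-1/2}$.

## 4 Lower bounds on the frequencies

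We write $X_E$ for the compression of a symmetric matrix $X$ to a subspace $E$. Two classical results will be used.

*Interlacing* (Cauchy; Fan and Pall [8]). Let $X$ be real symmetric with eigenvalues $x_1\ge\dots\ge x_m$. A nonincreasing list $(\mu_i)_{i\le m-d}$ is the spectrum of $X_E$ for some real subspace $E$ of codimension $d$ if and only if $x_{i+d}\le\mu_i\le x_i$ for all $i$.

*The Duffin–Schaeffer inequality* [6]. If an entire function $g$ of exponential type at most $\sigma$ is real on $\mathbb R$, with $|g|\le b$ there, then $g'^2\le\sigma^2(b^2-g^2)$ on $\mathbb R$.

### 4.1 A bound on every frequency

**Proposition 3.** *If $J$ is $c$-optimal, then $\omega_n(J)\sinh L\ge\tau_n$ for all $n$, and $|||\tilde J|||\ge|||\operatorname{diag}(\omega_1,\dots,\omega_N)|||$.*

*Proof.* Fix $0\le n<N$ and put $\omega=\omega_{n+1}(J)$. Let $E$ be the real invariant subspace of $M$ associated with the eigenvalues of modulus at most $\omega$. Its codimension $d$ is at most $n$. The symmetric part of $M|_E$ is $A_E$, so $\operatorname{Tr}A_E=0$.

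For a unit vector $x\in E$, the function $f(t)=|e^{tM}x|^2$ is a finite trigonometric sum with frequencies in $[-2\omega,2\omega]$. By Lemma 1, $m:=\inf f>0$ and $f\le c^2m$. The Duffin–Schaeffer inequality, applied to $f-(1+c^2)m/2$, gives
$$\frac{f'^2}{f^2}\le4\omega^2\Big(1-\frac mf\Big)\Big(\frac{c^2m}f-1\Big)\le4\omega^2\,\frac{(c^2-1)^2}{4c^2}=4\omega^2\sinh^2L .$$
Since $f(0)=1$ and $f'(0)=2(x,Ax)$, we obtain $\|A_E\|\le s:=\omega\sinh L$.

By interlacing, $\alpha^\pm_{n+1}\le s$, and
$$0=\operatorname{Tr}(\pm A_E)\le\sum_{i\le N-d}\min(\alpha_i^\pm,s)=-\sum_{i=1}^N(\alpha_i^\pm-s)_+-\sum_{i>N-d}\min(\alpha_i^\pm,s).$$
Moreover $-\sum_{i>N-d}\min(\alpha_i^\pm,s)\le\sum_{i\le n}(\alpha^\mp_i)_+$. So (2) holds, and $s\ge\tau_{n+1}$.

In a unitary basis which makes $M$ triangular, the diagonal of $\tilde J=(M-M^*)/2$ consists of the eigenvalues of $M$. Passing to the diagonal does not increase a unitarily invariant norm [4]. This proves the second assertion. ∎

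### 4.2 Optimality of the constant $\pi$

The next proof uses the characteristic function of a dissipative operator, whose link with similarity problems is due to Sz.-Nagy and Foias [17]. We prove the estimates that we need.

**Proposition 4.** *If $J$ is $c$-optimal, then $\ \omega_1(J)\ln\dfrac c{1-\eta}\ge\pi\delta(1-c^2\eta)$.*

*Proof.* Write $\omega=\omega_1(J)$ and $a=\bar\lambda-\lambda_{\min}=\eta^4\delta$. Set $P=S-\lambda_{\min}I$ and $T=P+\tilde J=M+aI$. Then $P\ge0$ and $\|P\|=\delta$. For $\operatorname{Re}z>a$, define
$$R=(z-T)^{-1},\qquad\Theta(z)=I+2P^{1/2}RP^{1/2}.$$
The identity $R+R^*=2R^*(\operatorname{Re}z-P)R$ gives $\Theta^*\Theta=I+4(\operatorname{Re}z)P^{1/2}R^*RP^{1/2}$. Thus
$$\|\Theta(z)\|^2=1+4(\operatorname{Re}z)\,\|P^{1/2}R^*\|^2 .\tag{9}$$
We bound this in two ways on the line $z=x+iy$, where $x=\eta^2\delta$.

*A uniform bound.* For a unit vector $u\in\mathbb C^N$, let $g(t)=|e^{tT^*}u|^2$. Then $g(t)\le c^2e^{2at}$ and $g'(t)=2|P^{1/2}e^{tT^*}u|^2$. Write $R^*=\int_0^\infty e^{-\bar zt}e^{tT^*}dt$ and put $\rho=\eta^3\delta$. The Cauchy–Schwarz inequality and an integration by parts yield
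$$|P^{1/2}R^*u|^2\le\frac1{4(x-\rho)}\int_0^\infty e^{-2\rho t}g'(t)\,dt\le\frac1{4(x-\rho)}\Big(\frac{c^2\rho}{\rho-a}-1\Big).$$
Since $x/(x-\rho)=\rho/(\rho-a)=1/(1-\eta)$, equation (9) gives $\|\Theta(x+iy)\|\le c/(1-\eta)$.

*A bound away from the spectrum.* For $|y|>\omega$, (5) and (9) give
$$\|\Theta(x+iy)\|^2\le1+\frac{(2c^2\eta\delta)^2}{(|y|-\omega)^2}.$$

As $\int_0^\infty\ln(1+k^2/s^2)\,ds=\pi k$, the two bounds imply
$$\Lambda:=\int_{\mathbb R}\ln\|\Theta(x+iy)\|\,dy\le2\omega\ln\frac c{1-\eta}+2\pi c^2\eta\delta .\tag{10}$$

Now take a unit vector $v$ with $Pv=\delta v$. The function $\phi(z)=(v,\Theta(z)v)$ is holomorphic and bounded on $\operatorname{Re}z\ge x$, and $\phi(z)=1+2\delta/z+O(|z|^{-2})$ at infinity. We apply Poisson's inequality to $\ln|\phi|$, and use $\ln\|\Theta\|\ge0$. For $X>0$ this gives
$$\ln|\phi(x+X)|\le\frac1\pi\int_{\mathbb R}\frac{X}{X^2+y^2}\ln\|\Theta(x+iy)\|\,dy\le\frac{\Lambda}{\pi X}.$$
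Letting $X\to\infty$ gives $\Lambda\ge2\pi\delta$. Comparison with (10) ends the proof. ∎

Propositions 3 and 4 prove Theorem 1(ii) and the first half of Theorem 2.

## 5 A perturbation which is minimal in all norms

We split $\mathbb R^N$ into blocks on which $A$ has trace zero and geometrically decreasing size. Each block is then rotated at a speed proportional to its size. Define
$$w_j=100^{-j}\|A\|,\qquad\nu_j=\#\{n:\tau_n>w_j/3\}\ge1,\qquad N_0=0,\qquad N_{j+1}=70(N_j+\nu_{j+1}).$$
Let $r$ be the largest index with $N_r\le N$.

### 5.1 Decomposition into blocks of trace zero

**Proposition 5.** *There is an orthogonal decomposition $\mathbb R^N=F_0\oplus\dots\oplus F_r$, in which some summands may be zero, such that $\dim F_j\le N_{j+1}$ for all $j$ and $\dim F_j$ is even for $j<r$. The corresponding blocks of $A$ satisfy*
$$\operatorname{Tr}A_{jj}=0,\qquad\|A_{jl}\|\le3\sqrt{w_jw_l}.$$

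*Proof.* Let $m_+=\lceil N/2\rceil$ and $m_-=\lfloor N/2\rfloor$. Split $\mathbb R^N=X_+\oplus X_-$ into orthogonal invariant subspaces such that $\pm A$ has the eigenvalues $\alpha_1^\pm,\dots,\alpha^\pm_{m_\pm}$ on $X_\pm$. Then
$$\sum_{i\le m_+}\alpha^+_i=\sum_{i\le m_-}\alpha_i^-,\qquad\alpha_i^+\ge-\alpha_l^-\quad(i\le m_+,\ l\le m_-).\tag{11}$$
For an integer $q\ge0$, put
$$\mu_i^\pm(q)=\alpha^\pm_{2q+\max(i,\,q+1)} .$$
This list is obtained by deleting the $2q$ largest eigenvalues and lowering the next $q$ to $\alpha^\pm_{3q+1}$. Extend $\mu^\pm_i(u)$ to real $u\ge0$ by affine interpolation. It is nonincreasing in $i$ and in $u$, and
$$\alpha^\pm_{i+3\lceil u\rceil}\le\mu_i^\pm(u)\le\alpha_i^\pm .\tag{12}$$
We shall only use it when $i+3\lceil u\rceil\le m_\pm$.

*Step 1: the induction hypothesis.* For $0\le j\le r$ we construct subspaces $E_j^\pm\subset X_\pm$, decreasing in $j$. They come with even integers $n_\pm$ and real numbers $u_\pm\ge0$, depending on $j$, such that:

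- $n_++n_-\le N_j$ and $3\lceil u_\pm\rceil\le n_\pm$;
- the compression of $\pm A$ to $E_j^\pm$ has the spectrum $(\mu_i^\pm(u_\pm))_{i\le m_\pm-n_\pm}$, and $\mu_1^\pm(u_\pm)\le w_j$;
- the total trace vanishes:
$$T(n,u):=\sum_{i\le m_+-n_+}\mu_i^+(u_+)-\sum_{i\le m_--n_-}\mu_i^-(u_-)=0 .$$

For $j=0$, take $E_0^\pm=X_\pm$ and $n_\pm=u_\pm=0$.

Let $j<r$, and write $w=w_{j+1}$, $\nu=\nu_{j+1}$ and $k=N_j+\nu$. Then $70k\le N$, so $m_\pm\ge35k$. Also, (2) holds with $n=\nu$ and $s=w/3$.

If $\mu_1^\pm(u_\pm)\le w$ for both signs, we keep the same subspaces. Otherwise, let $u_\pm^*$ be the smallest $u\ge u_\pm$ with $\mu_1^\pm(u)\le w$. Since $\mu_1^\pm(k)\le w/3$, we have $u_\pm^*\le k$. For at least one sign, $\mu_1^\pm(u^*_\pm)=w$. We look for new parameters of the form
$$n'_\pm=n_\pm+d_\pm,\qquad d_\pm\in[4k,24k]\ \text{even},\qquad u_\pm^*\le u'_\pm\le\lfloor d_\pm/3\rfloor .\tag{13}$$
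For any such choice, omitting the signs, (12) gives
$$\mu_{i+d}(u)\le\alpha_{i+d}\le\mu_i(u')\le\mu_i(u)\qquad(i\le m-n').$$
The Fan–Pall theorem then provides $E^\pm_{j+1}\subset E_j^\pm$ with the required spectra. Also $n'_++n'_-\le49k\le N_{j+1}$. It remains to achieve $T(n',u')=0$.

*Step 2: the attainable traces form an interval.* For fixed $(d_+,d_-)$, the values of $T(n',u')$ form a closed interval. Its length is at least $2w/3$. Indeed, on a side where $\mu_1(u^*)=w$, moving $u'$ from $u^*$ to $k$ lowers $\mu_1$ by at least $2w/3$ and raises no $\mu_i$.

Increasing one of $d_\pm$ by $2$, with $u'$ fixed, removes two terms of index $i>10k$. By (2), (11) and (12), each has modulus at most $w/3$. So the intervals associated with neighbouring pairs $(d_+,d_-)$ intersect, and their union over (13) is an interval.

We show below that this union contains a nonnegative number. Exchanging the two signs shows that it also contains a nonpositive number, and hence zero.

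*Step 3: a choice with nonnegative trace.* Take
$$d_+=4k,\qquad u'_+=u_+^*,\qquad d_-=24k,\qquad u'_-=8k ,$$
and let $T'=T(n',u')$. Then $4k\le n'_+\le5k$. Put $y=\alpha^-_{24k+1}=\mu_1^-(8k)$ and $\gamma=\alpha^+_{m_+-5k}$. By (11), $\gamma\ge-y$.

Suppose first that $\gamma\ge y$, so that $\gamma\ge|y|$. By (12), the terms $\mu_i^+(u_+^*)$ with $i\le m_+-8k$ are at least $\gamma$. The other terms of $T'$, taken with their signs, are at least $-y\ge-\gamma$. There are at most $4k+(m_--24k)\le m_+-8k$ of them. Hence $T'\ge0$.

Suppose now that $\gamma<y$, so that $y>0$. For integer $u_\pm$, summing the lists and using (11) gives
$$T(n,u)=\rho^-(u_-)-\rho^+(u_+)-G(n,u),\tag{14}$$
where
$$\rho^\pm(q)=\sum_{i\le3q}\alpha_i^\pm-q\,\alpha^\pm_{3q+1},\qquad G(n,u)=\sum_{i=m_+-(n_+-2u_+)+1}^{m_++(n_--2u_-)}\alpha_i^+ .$$
With $\rho^\pm$ and $G$ interpolated affinely in each variable, (14) holds for real $u_\pm$.

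The sums that define $G(n',u')$ have at most $n'_++n'_--16k\le13k$ terms, each at most $\gamma<y$. Thus $G(n',u')\le13ky$. If $u_+^*=u_+$, their index ranges contain those of the corresponding sums for $G(n,u)$. In that case we also have $G(n',u')-G(n,u)\le13ky$.

For integers $0\le q<8k$,
$$\rho^-(q+1)-\rho^-(q)=\alpha^-_{3q+2}+\alpha^-_{3q+3}+(q+1)(\alpha^-_{3q+1}-\alpha^-_{3q+4})\ge2y .$$
So $\rho^-$ increases on $[0,8k]$, and $\rho^-(8k)\ge\rho^-(k)+14ky$.

If $u_+^*=u_+$, we subtract $T(n,u)=0$ and use $u_-\le k$. This gives
$$T'\ge\rho^-(8k)-\rho^-(u_-)-13ky\ge0 .$$

If $u_+^*>u_+$, then $\mu_1^+(u_+^*)=w$. Write $u_+^*=q+t$, with $q$ an integer and $0\le t<1$. The definitions give
$$\rho^+(u_+^*)=(1-t)\sum_{i\le3q+1}\alpha_i^++t\sum_{i\le3q+3}\alpha_i^+-(q+1)w\le\sum_i(\alpha_i^+-w/3)_+ .$$
The numbers $\alpha_i^-$ with $i\le24k+1$ are positive. By (2), the right-hand side is therefore at most
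$$\sum_{i\le\nu}\alpha_i^-\le\sum_{i\le2k}\alpha_i^-\le\rho^-(k).$$
Hence $T'\ge\rho^-(8k)-\rho^-(k)-13ky\ge0$. The induction is complete.

*Step 4: the blocks.* Put $E_j=E_j^+\oplus E_j^-$, $F_j=E_j\ominus E_{j+1}$ for $j<r$, and $F_r=E_r$. The assertions on traces and dimensions follow from Step 1 and from $N<N_{r+1}$.

The norm bound is trivial if $r=0$. Otherwise, let $\theta=\alpha^+_{m_+}$. By (2) with $n=\nu_r$, and by (11), $|\theta|\le w_r/3$. The matrix $|A-\theta I|$ equals $\pm(A-\theta I)$ on $X_\pm$, so its compression to $E_j$ has norm at most $2w_j$. For unit vectors $x\in F_j$ and $x'\in F_l$, the Cauchy–Schwarz inequality gives
$$|(x,(A-\theta I)x')|\le(x,|A-\theta I|x)^{1/2}(x',|A-\theta I|x')^{1/2}\le2\sqrt{w_jw_l}.$$
Adding back $\theta I$ ends the proof. ∎

### 5.2 Assembling the blocks

Gluing block commutators through Sylvester equations is the method of Johnson, Ozawa and Schechtman [11]. To keep the factors real, we shift by a complex structure, a device which also appears in [18].

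**Proposition 6.** *One can write $A=[H,K]$, with $H$ real symmetric, $K$ real antisymmetric, $\operatorname{osc}H\le84$, and $|||K|||\le10^5\,|||\tau|||$ for every unitarily invariant norm.*

*Proof.* We take $K=K_0\oplus\dots\oplus K_r$ in the decomposition of Proposition 5, ignoring zero summands.

*Diagonal blocks.* Let $D$ be symmetric, of trace zero, with $\|D\|\le3w_j$. After rescaling and centering, Proposition 2 gives
$$D=[H',K'],\qquad\|H'\|\le12\pi,\qquad\|K'\|\le w_j/4 .\tag{15}$$
For $j=r$, we apply this to $D=A_{rr}$ to define $H_{rr}$ and $K_r$.

For $j<r$, choose orthonormal coordinates $F_j=\mathbb R^d\oplus\mathbb R^d$ in which $A_{jj}=D_1\oplus D_2$ is diagonal. Apply (15) to $D=(D_1+D_2)/2$, and set
$$\mathcal I=\begin{pmatrix}0&-I\\ I&0\end{pmatrix},\qquad K_j=w_j\mathcal I+(K'\oplus K').$$
The singular values of $K_j$ lie in $[\frac34w_j,\frac54w_j]$, and $[H'\oplus H',K_j]=D\oplus D$.

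The remainder $A_{jj}-(D\oplus D)$ has norm at most $3w_j$. It belongs to the space of symmetric matrices that anticommute with $\mathcal I$. The map $X\mapsto[X,K_j]$ preserves this space, and on it $\|[X,K_j]\|\ge\frac32w_j\|X\|$. So the remainder equals $[X,K_j]$ for some $X$ with $\|X\|\le2$. We put $H_{jj}=(H'\oplus H')+X$, whose norm is less than $40$.

*Off-diagonal blocks.* For $j<l$,
$$\|XK_l-K_jX\|\ge\big(\tfrac34w_j-\tfrac54w_l\big)\|X\|\ge\tfrac12w_j\|X\| .$$
The equation $H_{jl}K_l-K_jH_{jl}=A_{jl}$ thus has a solution, with $\|H_{jl}\|\le6\cdot10^{-(l-j)}$. Put $H_{lj}=H_{jl}^T$. Then $A=[H,K]$, and summing over the block diagonals gives $\|H\|\le40+12/9<42$.

*The size of $K$.* For a list $z$ of nonnegative numbers, let $\Sigma_p(z)$ be the sum of its $p$ largest entries. Let $z$ consist of $\nu_i$ copies of $w_i$ for each $i\ge1$. Equivalently, it has one entry $w_i$ for each pair $(n,i)$ with $w_i<3\tau_n$. The entries attached to a given $n$ add up to at most $\frac{300}{99}\tau_n$, so
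$$\Sigma_p(z)\le\tfrac{300}{99}(\tau_1+\dots+\tau_p).$$
The block $K_j$ has at most $N_{j+1}$ singular values, each at most $\frac54w_j$. Moreover
$$N_{j+1}=\sum_{q=0}^j70^{q+1}\nu_{j+1-q},\qquad w_j=100^{1-q}\,w_{j+1-q}.$$
The singular values of $K$ are therefore dominated by the union, over $q\ge0$, of $70^{q+1}$ copies of the list $\frac54\,100^{1-q}z$. The sum of the $p$ largest is at most
$$\frac54\cdot7000\sum_{q\ge0}(0.7)^q\,\Sigma_p(z)\le10^5(\tau_1+\dots+\tau_p).$$
By Ky Fan's dominance theorem [4], these inequalities for all $p$ imply the inequality for every unitarily invariant norm. ∎

Proposition 1, applied to $(LH/84,\ 84K/L)$ with $L\le1$, completes the proof of Theorem 2.

## 6 The prefactor in the Euclidean norm

### 6.1 Fast rotations with prescribed frequencies

Our construction relies on exact arithmetic relations between the frequencies. The next lemma shows that they can be imposed.

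**Lemma 2.** *Let $A=[H_0,K]$, with $H_0$ real symmetric and $K$ real antisymmetric. For small $\varepsilon>0$ there are an antisymmetric $\tilde J_\varepsilon$ and an invertible $G_\varepsilon$ such that*
$$A+\tilde J_\varepsilon=\varepsilon^{-1}G_\varepsilon KG_\varepsilon^{-1},\qquad G_\varepsilon\to I\quad\text{as }\varepsilon\to0 .$$

*Proof.* Split $\mathbb R^N$ orthogonally into minimal subspaces invariant under both $A$ and $K$. The hypothesis passes to each of them by compressing $H_0$, so we may assume that there is only one. For $H$ symmetric and $Z$ antisymmetric, put
$$\Psi(\varepsilon,H,Z)=\varepsilon^{-1}\sinh(\varepsilon\mathcal D)K-e^ZAe^{-Z},\qquad\mathcal D=[H,\cdot\,].$$
This map extends smoothly to $\varepsilon=0$, takes values in the symmetric matrices of trace zero, and vanishes at $(0,H_0,0)$. Its differential in $(H,Z)$ at this point is
$$(\dot H,\dot Z)\mapsto[\dot H,K]-[\dot Z,A].$$
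A symmetric matrix orthogonal to the range commutes with $K$ and $A$, and is thus scalar by minimality. The differential is therefore onto.

The implicit function theorem gives $(H_\varepsilon,Z_\varepsilon)\to(H_0,0)$ with $\Psi(\varepsilon,H_\varepsilon,Z_\varepsilon)=0$. Set $G_\varepsilon=e^{-Z_\varepsilon}e^{\varepsilon H_\varepsilon}$. As in (7), the symmetric part of $\varepsilon^{-1}G_\varepsilon KG_\varepsilon^{-1}$ is $A$. ∎

### 6.2 A rotation built from Rudin–Shapiro signs

The factor $\kappa^{1/2}$ in (1) reflects the possibility that the flow carries the stiffest direction onto the softest one. We prevent this at all times by using the Rudin–Shapiro signs $\epsilon_k=\pm1$ [15].

On every dyadic interval $\Delta$ of nonnegative integers, these signs satisfy $|\sum_{k\in\Delta}\epsilon_ke^{ikt}|\le\sqrt{2|\Delta|}$. An arbitrary interval $\Delta$ is a disjoint union of dyadic ones, with at most two of each length. Hence
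$$\Big|\sum_{k\in\Delta}\epsilon_ke^{ikt}\Big|\le10\sqrt{|\Delta|}\qquad(t\in\mathbb R).\tag{16}$$

**Proposition 7.** *Let $N\ge4$. One can write $A=[H_0,K]$, with $H_0$ real symmetric and $K$ real antisymmetric, so that*
$$\sup_{t\in\mathbb R}\|S^{-1/2}e^{tK}S^{1/2}\|^2\le C(\kappa_-+\kappa_+),$$
*where $C$ is absolute.*

*Proof.* *Step 1: reduction to a multiple of four.* Write $N=4n+d$ with $0\le d\le3$. Start from an ordered eigenbasis of $S$, and repeat the following operation $d$ times. Choose two consecutive basis vectors whose values $(e,Se)$ enclose $\bar\lambda$. Rotate them in their plane until one has the value $\bar\lambda$, and remove that one.

The removed vectors span a space $F$, and each satisfies $(e,Ae)=0$. The remaining ones form an orthonormal basis of $E=F^\perp$. In this basis $X=S_E$ and $Y=(S^{-1})_E$ are diagonal, with nonincreasing and nondecreasing entries respectively.

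*Step 2: definition of $K$.* Identify $E$ with $\mathbb C^{2n}$, taking consecutive basis vectors as real and imaginary axes. Call the first $n$ complex coordinate vectors $e_0,\dots,e_{n-1}$. Call the last $n$, counted from the end, $e'_0,\dots,e'_{n-1}$. The vectors
$$\psi_k^\pm=\frac1{\sqrt{2n}}\sum_{j=0}^{n-1}e^{2\pi ijk/n}\,(e_j\pm\epsilon_ke'_j),\qquad0\le k<n,$$
form a unitary basis. Define
$$K\psi_k^+=i(k+2)\psi_k^+,\qquad K\psi_k^-=i(k+n+2)\psi_k^- .$$
On $F$, put $K=0$ if $d\le1$. If $d\ge2$, let $K$ generate the rotation of unit speed in the plane of the first two removed vectors.

As a real matrix, $K$ has simple spectrum. The symmetric matrices that commute with it are thus the linear combinations of the projections onto its invariant planes and its kernel. The compression of $A$ to each of these subspaces has trace zero. For the plane $\mathbb C\psi_k^\pm$, this holds because all coordinates of $\psi^\pm_k$ have the same modulus and $\operatorname{Tr}A_E=0$.

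So $A$ is orthogonal to the kernel of the map $H\mapsto[H,K]$, which is skew-adjoint on the symmetric matrices. Hence $A=[H_0,K]$ for some symmetric $H_0$.

*Step 3: an estimate for projections.* Let $U$ be the restriction of $e^{tK}$ to $E$. Let $P_p$ and $P'_q$ be the projections onto the first $p$ and the last $q$ real basis vectors of $E$. We claim that
$$\|P'_qUP_p\|^2\le370^2\,\frac{p+q}n.\tag{17}$$
We may assume that $1\le m:=\max(p,q)\le n$. It suffices to bound $|(v,Uu)|$ for complex unit vectors $u=\sum_{j<m}u_je_j$ and $v=\sum_{j<m}v_je'_j$. Put
$$\phi(s)=\Big(\sum_ju_je^{-2\pi ijs}\Big)\overline{\Big(\sum_jv_je^{-2\pi ijs}\Big)} .$$
Parseval's identity and the Cauchy–Schwarz inequality give $\int_0^1|\phi|\le1$ and $\int_0^1|\phi'|\le4\pi m$. Expanding in the basis $\psi_k^\pm$, we find
$$(v,Uu)=\frac{e^{2it}(1-e^{int})}{2n}\sum_{k=0}^{n-1}\epsilon_ke^{ikt}\phi(k/n).$$
Cut $[0,1)$ into $m$ equal intervals. Each such interval $\Delta$ contains at most $2n/m$ points $k/n$. By (16) and summation by parts, its contribution to the sum is at most
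$$10\sqrt{2n/m}\,\Big(\sup_\Delta|\phi|+\int_\Delta|\phi'|\Big)\le10\sqrt{2n/m}\,\Big(m\int_\Delta|\phi|+2\int_\Delta|\phi'|\Big).$$
Adding these contributions gives $|(v,Uu)|\le10\sqrt2\,(1+8\pi)\sqrt{m/n}$, which implies (17).

*Step 4: summation over the levels.* The quantity
$$\|Y^{1/2}UX^{1/2}\|^2=\|X^{1/2}U^TYUX^{1/2}\|=\|Y^{1/2}UXU^TY^{1/2}\|$$
is subadditive and positively homogeneous in each of the positive matrices $X$ and $Y$. Write
$$X=\int_0^{\|X\|}P_{p(s)}\,ds,\qquad Y=\int_0^{\|Y\|}P'_{q(s)}\,ds,$$
where $p(s)$ and $q(s)$ count the eigenvalues larger than $s$. By (17) and $N\le7n$,
$$\|Y^{1/2}UX^{1/2}\|^2\le\frac{370^2}n\big(\|Y\|\operatorname{Tr}X+\|X\|\operatorname{Tr}Y\big)\le7\cdot370^2(\kappa_-+\kappa_+).$$
This bounds the contribution of $E$ to $S^{-1/2}e^{tK}S^{1/2}$. The contribution of $F$ has squared norm at most $\|S^{-1}\|\operatorname{Tr}S_F\le3\kappa_-$. ∎

### 6.3 Proof of Theorem 3

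*Upper bound.* If $N\le3$, then $\kappa\le3\kappa_-$, and we apply Theorem 1(i) with prefactor $\min(c,2)$. If $N\ge4$, we apply Lemma 2 to the matrix $K$ of Proposition 7. Then
$$e^{-tM}=G_\varepsilon e^{-tK/\varepsilon}G_\varepsilon^{-1}$$
differs from $e^{-tK/\varepsilon}$ by $o(1)$ as $\varepsilon\to0$, uniformly in $t$. For small $\varepsilon$, the corresponding $J$ is $c$-optimal, and (3) gives the bound on $\Gamma(J)$.

*First lower bound.* The identity $B_JS^{-1}+S^{-1}B_J^T=2I$ gives
$$S^{-1}=2\int_0^\infty e^{-tB_J}e^{-tB_J^T}\,dt .$$
Hence $\|S^{-1}\|\le\Gamma(J)^2/\bar\lambda$, that is, $\Gamma(J)^2\ge\kappa_-$.

*Second lower bound.* Let $S=\operatorname{diag}(\kappa,1,\dots,1)$ and assume that $\Gamma(J)<\infty$. By (3) and Lemma 1, $M$ is diagonalizable with imaginary spectrum. Let $v$ be the first coordinate vector, and put $x(t)=e^{-tM}v$ and $\xi(t)=(v,x(t))$. We denote time averages by $\langle\cdot\rangle$.

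The function $|x|^2$ is bounded, and its derivative is $-2(\kappa-1)(\xi^2-|x|^2/N)$. So $\langle|x|^2\rangle=N\langle\xi^2\rangle$. The function $\xi$ is a combination of at most $N$ imaginary exponentials, whose coefficients add up to $1$. So $\langle\xi^2\rangle\ge1/N$. By (3),
$$\Gamma(J)^2\ge\big\langle\xi^2+\kappa(|x|^2-\xi^2)\big\rangle\ge\frac{1+(N-1)\kappa}N=\kappa_+ .\qquad∎$$

## 7 Examples

**Spectrum symmetric about its mean.** Here $A$ is an orthogonal sum of a zero block and of blocks $\begin{pmatrix}0&a\\a&0\end{pmatrix}$. On each of the latter, take
$$H=\begin{pmatrix}L&0\\0&0\end{pmatrix},\qquad K=\frac aL\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Formula (7) gives $\omega_1=\|A\|/\sinh L$ and $\|\tilde J\|=\|A\|\coth L$. The first lower bound on $\omega_1$ in Theorem 1(ii) is therefore attained for every $c$. This covers the discrete Laplacian of [12, Section 6], for which $\|\tilde J\|\le2\coth L$ in every dimension.

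**One stiff direction.** For $S=\operatorname{diag}(\kappa,1,\dots,1)$, formula (2) gives $\tau_n=\delta(1-n/N)$. By Theorem 2, for $c\le e$ the smallest value of $\|\tilde J\|_F$ among $c$-optimal matrices has order $\delta\sqrt N/L$. If only the spectral gap is prescribed, the minimum is $\|A\|_F<\delta$ by [19]. Keeping the prefactor bounded thus costs a factor of order $\sqrt N$ in the Frobenius norm.

**Geometric spectrum.** For $S=\operatorname{diag}(2,4,\dots,2^N)$, both $\kappa_-$ and $\kappa_+$ lie between $\kappa/N$ and $2\kappa/N$. By Theorem 3, the best Euclidean prefactor has order $(\kappa/N)^{1/2}$. This is smaller than the bound in (1) by a factor of order $\sqrt N$.
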